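# Learning Patient Similarity with Matérn Latent Similarity Gaussian Processes: A Critical Dimension of Four on Bounded Latent Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Similarity Gaussian Processes (LSGPs) compare patients through a trend channel and an amplitude channel. The kernel determines both, but a cohort supplies only one draw from that kernel, at unobserved codes. We study how accurately the channels can be learned. We assume a linear input kernel on $p$ features, a Matérn correlation of known smoothness $\nu>1$ in $d$ latent dimensions, an unknown regular amplitude, and an unknown regular warp with bounded range. Fix $p$ large enough ($p\ge 2d+2$ when $\nu\ge2$), and let $N\to\infty$ patients each give polynomially many surveys with i.i.d. inputs and binary outcomes. We prove: (1) for $d\le3$, the minimax error of each channel stays of order $p^{-1/2}$, which the two patients' own data already achieve; (2) for $d=4$ it is of exact order $(p\log N)^{-1/2}$, and for $d\ge5$ it decays polynomially; and (3) a geodesic combination of warp and amplitude is learnable at a polynomial rate in every dimension. For the RBF correlation we prove a lower bound that allows at most a polylogarithmic gain from the cohort.

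## 1 Introduction

Yacoby et al. [1] introduced LSGPs to forecast suicide risk and to tell clinicians which patients resemble one another. The second use requires that the reported similarity be determined by the data. They prove that equal Similarity Kernels have equal channels, and they analyze a bias that mean-field inference adds to those channels. This leaves a question that precedes any choice of algorithm: how well can patient similarity be learned at all?

**A cohort is a single draw.** All patients share one random function. Recruiting more patients reveals that function at more points, but supplies no independent copy from which to estimate its covariance.

**The codes are hidden.** Even exact knowledge of every patient's risk function gives only an unlabeled cloud of points. Spatial statistics estimates covariances from one draw by using known locations. Here the distances between locations are the quantity of interest.

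**The channels can imitate each other.** Raising the amplitude in a region and stretching that region both make neighboring patients differ more. The kernel distinguishes these changes, but one draw may not.

**Contributions.** Under the assumptions of Sec. 2 (linear input kernel, i.i.d. inputs, Matérn correlation, regular amplitude, regular warp of bounded range), we prove the following.

**(A) A Lower Bound for Every Algorithm.** Neither channel can be estimated with error of smaller order than $(p\sum_{j\le N}j^{-4/d})^{-1/2}$, however many surveys each patient gives (Thm. 1). For $d\le3$ the sum is bounded, so no consistent estimator exists. A separate bound covers the RBF correlation and the warps used in the experiments of [1] (Prop. 1).

**(B) Matching Upper Bounds Through Dimension Four.** With enough features and polynomially many surveys per patient, this order is attained for $d\le4$. For $d\ge5$ the error decays polynomially (Thm. 2). The main step is a stability theorem that recovers latent geometry from a finite, noisy, unlabeled point cloud at fixed $p$.

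**(C) A Similarity That Is Learnable in Every Dimension.** Under the same conditions, latent path length weighted by the $1/\nu$-th power of the amplitude can be estimated at a polynomial rate, even for $d\le3$ (Thm. 3).

**Impact Relative to Related Work.** Apx. A gives details. *(i) Latent Variable Models:* The closest recovery guarantee for kernel geometry lets the number of features diverge [2]. We keep it fixed. *(ii) Spatial Statistics:* Dimension four is known to be critical for separating Matérn variance and range at observed locations [3–6]. We obtain finite-sample rates when the locations are hidden, the amplitude is an unknown function, and the outcomes are binary.

## 2 MODEL CLASS

**Notation.** There are $N\ge2$ patients with $k$ surveys each, and $n:=\min(N,k)$. We write $d$ and $p$ for the dimensions $D_z$ and $D_x$ of [1]. Applying the normal distribution function to each coordinate of a code $z_i\sim\mathcal N(0,I_d)$ gives a uniform point $t_i\in Q:=[0,1]^d$. We express the scaled warp and the amplitude in this coordinate:
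$$u_i:=S\varphi(z_i)=w(t_i),\qquad \sigma_i:=\sigma(t_i).$$

**Model.** Let $G:\mathbb R^d\to\mathbb R^p$ have independent centered Gaussian coordinates, each with covariance $\rho(|u-v|)$, and be independent of the codes. With the input kernel $K^x(x,x')=x^\top x'$, the LSGP is
$$\beta_i=\sigma_i\,G(u_i),\qquad y_{il}\sim\mathrm{Bernoulli}\big(\mathrm{sigmoid}(b+x_{il}^\top\beta_i)\big),\quad l\le k .$$
Only the pairs $(x_{il},y_{il})$ are observed. The inputs are i.i.d. from a fixed law on $[0,1]^p$ with nonsingular covariance, independently of $G$ and the codes. Likert responses are allowed. Except in Prop. 1, $\rho$ is the Matérn correlation
$$\rho(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r),\qquad \nu>1\text{ known}.$$

**Definition 1.** Fix $L\ge3$. The class $\Theta_L$ consists of all $\theta=(b,w,\sigma)$ such that:

- **(a)** $|b|\le L$;
- **(b)** $w:Q\to\mathbb R^d$ is order-preserving and $L$-bi-Lipschitz, $w(0)=0$, and $Dw$ is $L$-Lipschitz;
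- **(c)** $\sigma:Q\to[1/L,L]$ is $L$-Lipschitz.

Each such $\theta$ defines a Similarity Kernel in the sense of [1, Def. 1].

**Goal.** We want to estimate the channels for a given pair of patients,
$$A^{\rm trend}:=\rho(|u_1-u_2|),\qquad A^{\rm amp}:=\exp\big(-|\log(\sigma_1/\sigma_2)|\big).$$
The *minimax error* of a target $A$ is
$$\mathcal R(A):=\inf\Big\{r:\ \text{some estimator }\hat A\text{ has }\sup_{\theta\in\Theta_L}\mathbb P_\theta\big(|\hat A-A|>r\big)\le\tfrac1{10}\Big\}.$$
The probability is over $G$, the codes and the surveys.

## 3 LIMITS OF LEARNING SIMILARITY

**Theorem 1 (Proof in Apx. C.1).** There is $c=c(d,\nu)>0$ such that, for all $p,N,k$ and each $A\in\{A^{\rm trend},A^{\rm amp}\}$,
$$\mathcal R(A)\ \ge\ c\,\Big(p\sum_{j=1}^N j^{-4/d}\Big)^{-1/2}.$$
This remains true if the estimator is given every $z_i$ and $\beta_i$.

**Why the Channels Are Confounded.** The proof composes the warp with a Möbius map of local stretch $\lambda$ and multiplies the amplitude by $\lambda^{-\nu}$. Both channels change, but the leading singularity of the covariance does not. The remaining relative perturbation has singular values at most of order $j^{-2/d}$, which are square-summable for $d\le3$. In those dimensions the two competing kernels do not depend on $N$ or $k$, so even pointwise consistency fails.

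**Proposition 1 (Proof in Apx. C.2).** **Suppose** $\rho(r)=e^{-r^2/2}$, and $\theta_0$ has unit amplitude and a warp such that $S\varphi(z)$ has a density and grows at most linearly in $z$. **Then** there is $c>0$, depending only on $d$ and this warp, with the following property. For all $p,N,k$ there is a second Similarity Kernel such that no estimator of either channel has error at most
$$c\,p^{-1/2}\big(\log(2pNk)\big)^{-1-d/2}$$
with probability $9/10$ under both kernels.

With positive importances $S$, this covers the identity warp and the sigmoid warp of [1].

## 4 RECOVERING SIMILARITY

**Theorem 2 (Proof in Apx. D).** **Suppose**
$$p\ge2d+2\qquad\text{and}\qquad p>\frac{d\nu}{\nu-1}.\tag{1}$$
**Then** there are $C=C(d,\nu,L)$ and $c=c(d,\nu)>0$ such that, for each $A\in\{A^{\rm trend},A^{\rm amp}\}$ and all $n\ge n_0$:

- **(a)** if $d\le3$, then $\mathcal R(A)\le Cp^{-1/2}$, using only the data of patients 1 and 2;
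- **(b)** if $d=4$, then $\mathcal R(A)\le C(p\log n)^{-1/2}$;
- **(c)** if $d\ge5$, then $\mathcal R(A)\le n^{-c}$.

Here $n_0$ depends on $d,\nu,L,p$ and the input law.

For $\nu=5/2$ and the $p=35$ features of [1], condition (1) holds for $d\le16$.

**The Three Regimes.** Assume (1) and $k\ge N^a$ for a fixed $a>0$. For large $N$, Thms. 1 and 2 give the following. The constants implied by $\asymp$ do not depend on $p$ or $N$.

| Latent dimension | Minimax error of either channel |
|---|---|
| $d\le3$ | $\asymp p^{-1/2}$ |
| $d=4$ | $\asymp(p\log N)^{-1/2}$ |
| $d\ge5$ | between $c\,p^{-1/2}N^{-(d-4)/(2d)}$ and $N^{-c}$ |

**An Intrinsic Similarity.** The Möbius change in Thm. 1 preserves the length element $\sigma^{1/\nu}|du|$. This suggests reporting the corresponding distance.

**Definition 2.** Let
$$\mathcal L_{ij}:=\inf_\gamma\int_0^1\sigma(\gamma(r))^{1/\nu}\,\big|(w\circ\gamma)'(r)\big|\,dr ,$$
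where $\gamma$ ranges over Lipschitz paths in $Q$ from $t_i$ to $t_j$. The *intrinsic similarity* is $A^{\rm int}:=\exp(-\mathcal L_{12})$.

**Theorem 3 (Proof in Apx. D).** **Suppose** (1) holds. **Then**, for every $d\ge1$ and $n\ge n_0$, we have $\mathcal R(A^{\rm int})\le n^{-c}$, where $c=c(d,\nu)>0$.

**The Estimator.** We fit a logistic regression to each patient. We then choose any codes, warp, amplitude and field that reproduce the fitted coefficients and pass a list of regularity checks. The proof shows in three stages that any two such explanations nearly agree.

1. They are related by an approximate change of latent coordinates.
2. Roughness normal to the cone spanned by the field transforms through the derivative of that change alone. This forces the change to be nearly conformal and to nearly preserve $\mathcal L$.
3. For $d\ge4$ the change is then nearly Möbius. A second-order statistic, averaged over order $\log n$ scales, forces it to be nearly an isometry.

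## 5 LIMITATIONS & FUTURE WORK

**Remaining Gaps.** The exponents for $d\ge5$ do not match, and we do not optimize the exponent in Thm. 3. For the RBF correlation we prove only a lower bound. Thms. 1–3 assume a bounded warped range, whereas the particular warps fitted in [1] map onto $\mathbb R^d$.

**Computation.** The estimator in Thm. 2(b,c) and Thm. 3 searches an infinite-dimensional set. We do not know whether a variational method attains its rates.

**Scope.** The model is well specified and the inputs are i.i.d. The lower bounds concern the kernel's similarity channels. They do not prevent accurate forecasts, or comparison of two patients' realized coefficients.

# APPENDIX

## A RELATED WORK

**Recovering Latent Geometry.** LSGPs are latent variable multi-output GPs [7]. Whiteley et al. [2] recover the geometry of a finite-rank latent kernel by principal components when $p/N\to\infty$. Thm. 2(a) uses the same elementary source of information, averaging over features. Our other upper bounds decay at fixed $p$. Syrota et al. [8] identify the pullback metric of a realized decoder. That metric depends on the draw $G$, whereas our targets depend only on the kernel and the codes.

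**One Draw at Observed Locations.** Zhang [3] showed that Matérn variance and range cannot be separated on a bounded domain for $d\le3$. Anderes [4] separated them for $d\ge5$ using the second term of a quadratic variation. Bolin and Kirchner [5] settled $d=4$ for Whittle–Matérn fields. Pillai [6] treats stationary fields in $d=4$ through a logarithmically accumulating signal. Our second-order statistic builds on these ideas, and $\sigma^{1/\nu}|du|$ is a local form of Zhang's microergodic parameter.

Anderes and Stein [9] and Anderes and Chatterjee [10] estimate planar deformations using quadratic variations and quasiconformal maps. Their fields have constant amplitude and are observed on a known grid.

**Borrowed Tools.** Higher-order quadratic variations go back to [11]. The weighted pullback below is the classical Kelvin transform. The chain rule in Apx. D.2 is an elementary relative of paracomposition [12]. We also use Reshetnyak's quantitative Liouville theorem [13].

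## B THEORY FOR THE MODEL

**Conventions.** Let $B$ be the closed unit ball, $e_1$ the first coordinate vector, and $s:=\nu+d/2$. Each coordinate of $G$ has spectral density proportional to $(1+|\xi|^2)^{-s}$, and its paths are almost surely locally $C^\alpha$ for every $\alpha<\nu$. Fix $q:=\lceil\nu\rceil+d+2$ and define the $q$-th difference
$$\Delta_eY(u):=\sum_{l=0}^q a_l\,Y(u+le),\qquad a_l:=(-1)^{q-l}\binom ql .$$

**Möbius Maps.** A Möbius map $g$ is a composition of reflections in hyperplanes and spheres. Write $\lambda_g:=\|Dg\|$. Then $1/\lambda_g$ is a polynomial of degree at most two, and
$$|g(u)-g(v)|^2=\lambda_g(u)\lambda_g(v)\,|u-v|^2.\tag{2}$$
Define $g^*Y:=\lambda_g^{-\nu}\,Y\circ g$, so that $(m\circ g)^*Y=g^*(m^*Y)$.

Let $\omega_\mu(r):=r^{2\mu}$ for non-integer $\mu$, and $\omega_\mu(r):=r^{2\mu}\log r$ for integer $\mu$. The series for $K_\nu$ gives
$$\rho(r)=f_0(r^2)+\omega_\nu(r)f_1(r^2),$$
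where $f_0,f_1$ are entire, $f_1(0)\ne0$, and $f_1'(0)=f_1(0)/(4\nu+4)$.

**Lemma 1.** Away from the pole of $g$, a coordinate $g^*G_1$ has covariance
$$K_g(u,v)=S_g(u,v)+\omega_\nu(|u-v|)\,f_1\big(\lambda_g(u)\lambda_g(v)|u-v|^2\big),\tag{3}$$
where $S_g(u,v)$ is smooth in $(g,u,v)$. Moreover, there are $c_0>0$ and $c_1\ne0$ such that, for $|e|=1$ and $h\downarrow0$,
$$\mathbb E\big(\Delta_{he}\,g^*G_1(u)\big)^2=c_0h^{2\nu}+c_1\lambda_g(u)^2h^{2\nu+2}+O(h^{2\nu+5/2}),\tag{4}$$
locally uniformly in $(g,u)$.

*Proof.* Substitute (2) into $K_g(u,v)=(\lambda_g(u)\lambda_g(v))^{-\nu}\rho(|g(u)-g(v)|)$. The weights cancel in front of $\omega_\nu$. For integer $\nu$ there is an extra term, equal to $|u-v|^{2\nu}$ times a smooth function, which is smooth. This proves (3).

The left side of (4) is $\sum_{l,l'}a_la_{l'}K_g(u+lhe,u+l'he)$. The smooth part contributes $O(h^{2q})$. For $\mu<q$,
$$\sum_{l,l'}a_la_{l'}\,\omega_\mu(h|l-l'|)=\gamma_\mu h^{2\mu}$$
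for a constant $\gamma_\mu$. In the integer case the $\log h$ term vanishes, because the double difference annihilates polynomials of degree below $2q$. Expanding $f_1$ gives (4) with $c_0=f_1(0)\gamma_\nu$ and $c_1=f_1'(0)\gamma_{\nu+1}$.

For a Matérn field $Y$ of any order $\mu<q$, the spectral representation shows that $h^{-2\mu}\mathbb E(\Delta_{he}Y)^2$ tends to a positive multiple of $\int_{\mathbb R}|e^{\mathrm i\xi}-1|^{2q}|\xi|^{-2\mu-1}d\xi$. Taking $\mu=\nu$ and $\mu=\nu+1$ gives $c_0>0$ and $\gamma_{\nu+1}\neq0$. ∎

## C THEORY FOR THE LOWER BOUNDS

**A Two-Point Principle.** Suppose two parameters give joint laws of $(z_i)_i$ and the data within total variation $1/2$. Suppose also that their targets, as functions of $(z_1,z_2)$, differ by more than $2r$ with probability at least $0.9$. Then no estimator has error at most $r$ with probability $0.9$ under both. Otherwise, under the first law, three events with empty intersection would have probabilities at least $0.9$, $0.9$ and $0.4$.

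### C.1 Proof of the Matérn Lower Bound

*Proof of Thm. 1.* **Part 1: Two kernels with different channels.** Let $w_0(t):=(I+\mathbf 1\mathbf 1^\top/d)\,t$, and in this proof write $u_i=w_0(t_i)$. Consider the Möbius maps
$$m_\delta(u):=\frac{u+\delta|u|^2e_1}{1+2\delta\,e_1^\top u+\delta^2|u|^2},\qquad \lambda_{m_\delta}(u)=\frac1{1+2\delta\,e_1^\top u+\delta^2|u|^2}.$$
Put $\theta_\delta:=(0,\ m_\delta\circ w_0,\ \lambda_{m_\delta}^{-\nu}\circ w_0)$. The matrix of $w_0$ has positive entries and singular values in $[1,2]$. Hence $\theta_\delta\in\Theta_L$ for small $\delta\ge0$. Under $\theta_\delta$ we have $\beta_i=(m_\delta^*G)(u_i)$.

Let $r=|u_1-u_2|$. By (2), passing from $\theta_0$ to $\theta_\delta$ changes the two channels in absolute value by
$$\delta\,\big|r\rho'(r)\,e_1^\top(u_1+u_2)\big|+O(\delta^2)\qquad\text{and}\qquad 2\nu\delta\,\big|e_1^\top(u_1-u_2)\big|+O(\delta^2).$$
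Both coefficients are almost surely nonzero. So both changes exceed $c\delta$ with probability at least $0.9$.

**Part 2: Singular values of the perturbation.** Write $K_\delta:=K_{m_\delta}$. Let $\chi$ be a smooth cutoff equal to one near $w_0(Q)$. By (3),
$$\chi(u)\chi(v)(K_\delta-K_0)(u,v)=\delta\,\big[F_\delta(u,v)+\omega_{\nu+1}(|u-v|)\,\tilde F_\delta(u,v)\big],$$
where $F_\delta,\tilde F_\delta$ have a fixed compact support and each of their derivatives is bounded uniformly in small $\delta$. Let $E$ be the operator with this kernel.

Away from the origin, the Fourier transform of $\omega_{\nu+1}(|\cdot|)$ is a multiple of $|\xi|^{-2s-2}$. Convolution with a smoothly truncated $\omega_{\nu+1}(|\cdot|)$ therefore maps the Sobolev space $H^{-s}$ to $H^{s+2}$. A Fourier series writes $\tilde F_\delta$ as a rapidly convergent sum of products of a test function of $u$ and a test function of $v$. It follows that $\|E\|_{H^{-s}\to H^{s+2}}\le C\delta$.

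The range of $E$ consists of functions supported in a fixed ball. On such functions the embedding $H^{s+2}\to H^s$ has $j$-th singular value $O(j^{-2/d})$. Thus $E:H^{-s}\to H^s$ has singular values
$$s_j(E)\le C\delta j^{-2/d}.$$

**Part 3: Restriction to $N$ patients.** Normalize $H^{-s}$ so that point masses at $u$ and $v$ have inner product $K_0(u,v)$. Given the codes, which are almost surely distinct, let $\mathbf K_\delta:=(K_\delta(u_i,u_j))_{i,j\le N}$. The matrix
$$\mathbf E:=\mathbf K_0^{-1/2}(\mathbf K_\delta-\mathbf K_0)\mathbf K_0^{-1/2}$$
represents the bilinear form of $E$ in an orthonormal basis of the span of $N$ point masses. Compression does not increase singular values, so
$$\|\mathbf E\|_{\rm HS}^2\le C\delta^2\sum_{j\le N}j^{-4/d}.$$
If $\|\mathbf E\|\le1/2$, the KL divergence between the two conditional laws of $(\beta_i)_{i\le N}$ is
$$\tfrac p2\big(\operatorname{tr}\mathbf E-\log\det(I+\mathbf E)\big)\le\tfrac p2\|\mathbf E\|_{\rm HS}^2 .$$
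Take $\delta=c\,(p\sum_{j\le N}j^{-4/d})^{-1/2}$ with $c$ small. By Pinsker's inequality the two laws of $(z_i,\beta_i)_{i\le N}$ are within total variation $1/2$. Given these variables, the surveys have the same law under both parameters. The two-point principle finishes the proof. ∎

### C.2 Proof of the RBF Lower Bound

*Proof of Prop. 1.* Write $u=S\varphi(z)$ for the warp of $\theta_0$. Let $\theta_\delta$ have warp $(1+\delta)u$ and amplitude $\exp\big(((1+\delta)^2-1)|u|^2/2\big)$. Since $u$ has a density, $|u_1-u_2|$ and $|u_1|^2-|u_2|^2$ are almost surely nonzero. So for small $\delta$ both channels change by at least $c\delta$ with probability $0.9$.

Expand $e^{u^\top v}$ over multi-indices $\mathbf j$. Under $\theta_\delta$ this gives
$$\beta_i=e^{-|u_i|^2/2}\sum_{\mathbf j}(1+\delta)^{|\mathbf j|}\,\xi_{\mathbf j}\,\frac{u_i^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad \xi_{\mathbf j}\overset{\rm iid}\sim\mathcal N(0,I_p).$$
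With probability $0.99$, all $|u_i|^2\le C\log(2N)$. Truncate the series at degree $j_0:=\lceil C'\log(2pNk)\rceil$. On that event, for $C'$ large, each coordinate of the remainder has variance at most $\sum_{j>j_0}(4|u_i|^2)^j/j!\le2^{-j_0}$. Truncation therefore changes the joint law of codes and surveys by at most $0.01+Nk\sqrt{p\,2^{-j_0}}\le0.02$ in total variation.

When $\delta j_0$ is small, the two laws of the retained coefficients have KL divergence at most
$$p\sum_{|\mathbf j|\le j_0}\big((1+\delta)^{2|\mathbf j|}-1\big)^2\le Cp\,\delta^2j_0^{\,d+2}.$$
Take $\delta=c\,p^{-1/2}j_0^{-1-d/2}$ and apply the two-point principle. ∎

## D THEORY FOR THE UPPER BOUNDS

Assume (1), and let $n$ be large. Constants in $O(\cdot)$ may depend on $p$. Constants written $C$ or $c$ do not. We write $X\approx Y$ when $|X-Y|=O(n^{-c})$ with $c=c(d,\nu)>0$.

### D.1 Typical Fields

**Scales.** Since $\nu>1$, we can fix a non-integer $\alpha\in(1,\nu)$ such that
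$$\kappa:=\alpha-1+\min(\alpha,2)-\nu\in(0,1).$$
Let $\varepsilon:=n^{-1/(4d)}$. Let $\ell$ be the largest integer for which $h:=\ell^{-(\nu+\kappa+1)/\kappa}$ satisfies $h^\nu/\ell\ge\varepsilon$. Put $\eta:=\ell^{-1/3}$. Then
$$\eta\approx0,\qquad h\le\ell^{-3},\qquad \varepsilon\le(\ell h)^{\nu+\kappa}=h^\nu/\ell .\tag{5}$$
For $d\ge4$ let $J:=\lfloor c_2\log_2n\rfloor$, with $c_2=c_2(d,\nu)>0$ chosen in Step 5 below, and set
$$v_n^2:=\frac{2^{(4-d)J}}{pJ}+2^{-J}.$$

**Two Statistics.** For an $\mathbb R^p$-valued function $Y$, define
$$V(Y;u,e):=\frac{h^{-2\nu}}{\ell}\sum_{j=0}^{\ell-1}\Delta_{he}Y(u+jhe)\,\Delta_{he}Y(u+jhe)^\top,$$
$$T(Y):=\frac1{c_1J}\sum_{j=J+1}^{2J}4^j\int_B\Big(\frac{4^{\nu j}}p\,\big|\Delta_{2^{-j}e_1}Y(u)\big|^2-c_0\Big)\,du .$$

Let $B_0:=2L\sqrt d\,B$, so every $w(Q)$ lies in $\frac12B_0$. Let $\mathcal K$ be the compact set of Möbius maps with $|g|\le C_0$ and $1/C_0\le\lambda_g\le C_0$ on $3B$. The constant $C_0=C_0(d,L)$ is also chosen in Step 5. Write $dg$ for left Haar measure on the Möbius group. Our $C^\alpha$ norms dominate Lipschitz constants.

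**Definition 3.** A field $G$ is *typical*, with constants $M\ge1$ and $C_*$, if:

- **(T1)** $\|G\|_{C^\alpha(2B_0)}\le M$, and there is $H:\mathbb R^p\to\mathbb R^{1+d}$ with $\|H\|_{C^\alpha}\le M$ such that $H(\tau G(u))=(\tau,u)$ for $\tau\in[L^{-2},L^2]$ and $u\in B_0$;
- **(T2)** $\|V(G;u,e)-c_0|e|^{2\nu}I_p\|\le\eta$ for all $u\in B_0$ and $|e|\le M^2$;
- **(T3)** if $d\ge4$, then $\int_{\mathcal K}\big|T(g^*G)-\int_B\lambda_g^2\big|^2\,dg\le C_*v_n^2$.

**Lemma 2.** There are $M=M(d,\nu,L,p)$ and $C_*=C_*(d,\nu,L)$ such that $G$ is typical with probability at least $0.97$ for large $n$.

*Proof.* **Part 1: (T1).** We use Bulinskaya's covering argument [14]. Suppose an $\mathbb R^p$-valued field on a compact set has uniformly bounded marginal densities. Suppose also that the set is covered by $O(r^{-a})$ cells on which the field almost surely oscillates by $O(r)$, with $a<p$. Then the field almost surely has no zero. Indeed, on the event that the oscillation constant is at most a given number, a union bound gives probability $O(r^{p-a})\to0$.

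Apply this on compact sets to two fields:

- $G(u)-\tau G(v)$, for $u\ne v$ and $\tau>0$. Here $a=2d+1$.
- $\tau G(u)+DG(u)e$, for $(\tau,e)$ on the unit sphere of $\mathbb R^{1+d}$. Here $a=d+d/\vartheta$ for any $0<\vartheta<\min(\nu-1,1)$.

Condition (1) allows $a<p$ in both cases. Hence $(\tau,u)\mapsto\tau G(u)$ is almost surely an injective $C^\alpha$ immersion of $(0,\infty)\times\mathbb R^d$. The inverse function theorem gives local $C^\alpha$ left inverses. On the compact set $[L^{-2},L^2]\times B_0$, injectivity lets us join them by a partition of unity in $\mathbb R^p$. So (T1) holds almost surely for some finite $M$, and with probability $0.99$ for a fixed large $M$.

**Part 2: (T2).** Along a line, $G_1$ has spectral density at most $C|\xi|^{-2\nu-1}$. The stationary sequence $h^{-\nu}\Delta_{he}G_1(u+jhe)$, $j\in\mathbb Z$, therefore has spectral density at most
$$C|e|^{2\nu}\,|2\sin(\xi/2)|^{2q}\sum_{l\in\mathbb Z}|\xi+2\pi l|^{-2\nu-1}=O(1).$$
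Its covariance matrices thus have operator norm $O(1)$. By the Hanson–Wright inequality [15], for fixed $(u,e)$ the probability that $\|V-\mathbb EV\|>\eta/3$ is exponentially small in $\ell\eta^2=\ell^{1/3}$.

By (4), $\mathbb EV=c_0|e|^{2\nu}I_p+O(h^2)$. Under (T1), $V$ is Lipschitz in $(u,e)$ with a constant polynomial in $\ell$. A union bound over a net of polynomial size shows that the probability that (T1) holds and (T2) fails tends to zero.

**Part 3: (T3).** By (4), $\mathbb E\,T(g^*G)$ is within $C2^{-J/2}$ of $\int_B\lambda_g^2$, uniformly on $\mathcal K$. It remains to bound the variance.

Let $\Lambda$ be the Fourier multiplier $(1+|\xi|^2)^{1/2}$. Let $\chi$ be a cutoff equal to one on $2B$ and supported inside $3B$. The map $f\mapsto\chi\,g^*f$ is bounded on $H^s$, uniformly in $g\in\mathcal K$. Hence $\chi\,g^*G_1=\Lambda^{-s}U_g\mathcal W$, where $\mathcal W$ is white noise and $\|U_g\|_{L^2\to L^2}\le C$.

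The statistic $T$ averages $p$ independent Gaussian quadratic forms. Writing $\Delta_j:=\Delta_{2^{-j}e_1}$, we obtain
$$\operatorname{Var}T(g^*G)\le\frac Cp\,\|\Lambda^{-s}\mathcal P\Lambda^{-s}\|_{\rm HS}^2,\qquad \mathcal P:=\frac1J\sum_{j=J+1}^{2J}4^{(\nu+1)j}\,\Delta_j^\top\mathbf 1_B\Delta_j .$$
By Cauchy–Schwarz in $j$, the Fourier kernel of $\Lambda^{-s}\mathcal P\Lambda^{-s}$ is bounded in absolute value by $C|\hat{\mathbf 1}_B(\xi-\xi')|\sqrt{\Psi(\xi)\Psi(\xi')}$, where
$$\Psi(\xi):=(1+|\xi|^2)^{-s}\,\frac1J\sum_{j=J+1}^{2J}4^{(\nu+1)j}\min(1,2^{-j}|\xi|)^{2q}.$$
Since $|\hat{\mathbf 1}_B|^2$ is integrable, Young's inequality bounds the squared Hilbert–Schmidt norm by $C\|\Psi\|_2^2$.

The shell $1+|\xi|\asymp2^i$ contributes at most $CJ^{-2}2^{(4-d)i}$ to $\|\Psi\|_2^2$. For $i<J$ there is a further factor $2^{-4(q-\nu-1)(J-i)}$. For $i>2J$ there is a further factor $2^{-4(\nu+1)(i-2J)}$. Summing, with $d\ge4$ and $q\ge\nu+d+2$, gives $\|\Psi\|_2^2\le C2^{(4-d)J}/J$.

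Thus the mean squared error of $T(g^*G)$ is at most $Cv_n^2$ on $\mathcal K$. Fubini's theorem and Markov's inequality give (T3) with probability $0.99$. ∎

### D.2 Proof That Nearby Cohorts Have Nearby Similarities

Let $Q_j:=\big(\frac j{1000d},1-\frac j{1000d}\big)^d$ for $j=1,\dots,4$. A configuration $(w,\sigma,G,t_1,\dots,t_n)$ is *admissible* if:

- $w$ and $\sigma$ satisfy Def. 1, and $G$ is typical;
- every point of $Q$ is within $\varepsilon$ of some $t_i$;
- $t_1,t_2\in Q_4$.

We use a special case of Reshetnyak's stability theorem for John domains [13, Ch. 4].

**Reshetnyak's Theorem.** Let $d\ge3$, and let $U\subset\mathbb R^d$ be an $L$-bi-Lipschitz image of an open cube with side in $[1/2,1]$. There are $r_0>0$ and $C$, depending only on $d$ and $L$, with the following property. Let $\psi:U\to\mathbb R^d$ be injective and $C^1$, with $D\psi$ invertible and of condition number at most $1+r\le1+r_0$ everywhere. Then some Möbius map $m$ satisfies $\sup_U|m^{-1}(\psi(u))-u|\le Cr$.

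**Theorem 4.** **Suppose** two admissible configurations, the second marked by primes, satisfy $\max_{i\le n}|\beta_i-\beta_i'|\le3\varepsilon$. **Then**, for large $n$:

- **(a)** $\mathcal L_{12}\approx\mathcal L'_{12}$;
- **(b)** if $d\ge4$, their values of each channel differ by at most $Cv_n+O(n^{-c})$, with $C=C(d,\nu,L)$.

*Proof.* **Step 1: An approximate change of coordinates.** Let $H$ be the map in (T1) for $G$. Define $(\tau,\psi):=H\circ G'$. Its $C^\alpha$ norm is $O(1)$, and $\|D\psi\|\le M^2$. Since $G'(u_i')=(\sigma_i/\sigma_i')G(u_i)+O(\varepsilon)$,
$$\psi(u_i')=u_i+O(\varepsilon),\qquad\tau(u_i')=\sigma_i/\sigma_i'+O(\varepsilon).\tag{6}$$
The $u_i'$ form an $L\varepsilon$-net of $\Omega':=w'(Q)$. So on $\Omega'$ we have $\psi\in B_0$, the value $\tau$ is within $O(\varepsilon)$ of $[L^{-2},L^2]$, and
$$G'=\tau\cdot G\circ\psi+O(\varepsilon).\tag{7}$$

**Step 2: The change is nearly conformal.** Fix $u\in\Omega'$ at distance at least $1/\ell$ from $\partial\Omega'$, and a unit vector $e$. Put $v:=\psi(u)$ and $\tilde e:=D\psi(u)e$. Since $p>d+1$, there is a unit vector $\mathsf n\in\mathbb R^p$ orthogonal to $G(v)$ and to the columns of $DG(v)$. We claim that, for $0\le r\le(\ell+q)h$,
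$$\mathsf n^\top G'(u+re)=\tau(u)\,\mathsf n^\top G(v+r\tilde e)+\pi(r)+O(r^{\nu+\kappa}+\varepsilon),\tag{8}$$
where $\pi$ is a polynomial of degree below $q$.

Let $\gamma(r):=(\tau,\psi)(u+re)$, and let $\bar\gamma(r):=\gamma(0)+r\dot\gamma(0)$ be its tangent line. Let $f(a,x):=a\,\mathsf n^\top G(x)$ for $(a,x)\in\mathbb R\times\mathbb R^d$. By (7), the left side of (8) is $f(\gamma(r))+O(\varepsilon)$.

By the choice of $\mathsf n$, both $f$ and $Df$ vanish at $\gamma(0)$. Taylor's theorem gives
$$f(\gamma(0)+y)=f_2(y)+f_3(y),\qquad |Df_3(y)|=O(|y|^{\alpha-1}),$$
where $f_2$ is a polynomial with no terms of degree below two. Also $\gamma-\bar\gamma=O(r^{\min(\alpha,2)})$, and $\gamma$ is a polynomial plus $O(r^\alpha)$. We draw three conclusions.

- The values of $f_3$ along $\gamma$ and $\bar\gamma$ differ by $O(r^{\alpha-1+\min(\alpha,2)})=O(r^{\nu+\kappa})$.
- The values of $f_2$ along either curve are a polynomial in $r$ plus $O(r^{\alpha+1})$, because $Df_2(y)=O(|y|)$.
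- $f(\bar\gamma(r))=\big(\tau(u)+r\,\partial_e\tau(u)\big)\,\mathsf n^\top G(v+r\tilde e)$, and $r\,G(v+r\tilde e)$ is a polynomial plus $O(r^{\alpha+1})$.

All these polynomials have bounded degree and $O(1)$ coefficients. Since $q\ge\alpha+1\ge\nu+\kappa$, terms of degree at least $q$ join the remainder. This proves (8).

Take $q$-th differences of (8) with step $h$. They remove $\pi$, and by (5) they leave an error $O(h^\nu/\ell)$. The triangle inequality in $\mathbb R^\ell$ gives
$$\big(\mathsf n^\top V(G';u,e)\,\mathsf n\big)^{1/2}=\tau(u)\,\big(\mathsf n^\top V(G;v,\tilde e)\,\mathsf n\big)^{1/2}+O(1/\ell).$$
By (T2) for both fields, $1=\tau(u)^2|\tilde e|^{2\nu}+O(\eta)$. Therefore
$$|D\psi(u)e|=\tau(u)^{-1/\nu}+O(\eta)\qquad\text{for every unit vector }e.\tag{9}$$

**Step 3: Intrinsic lengths agree.** Because $\sigma$ and $Dw$ are Lipschitz, any configuration satisfies
$$\mathcal L_{ij}=\sigma_i^{1/\nu}|u_i-u_j|+O(|u_i-u_j|^2).\tag{10}$$
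The straight segment in $Q$ gives the upper bound. For the lower bound, a shortest path stays within $O(|u_i-u_j|)$ of $t_i$, and its image under $w$ is at least as long as the chord.

Take a shortest primed path from $t_1'$ to $t_2'$. Contract it toward the center of $Q$ by the factor $1-\eta$. Its length and endpoints change by $O(\eta)$, and it now stays at distance at least $\eta/2$ from $\partial Q$. Cut it into $\lceil\varepsilon^{-1/2}\rceil$ pieces of equal length. Move each endpoint of a piece to a sample point $t_i'$ within $\varepsilon$. The sum of $\mathcal L'_{ij}$ over consecutive chosen points is at most $\mathcal L'_{12}+O(\eta+\varepsilon^{1/2})$.

For consecutive $i,j$ we have $|u_i'-u_j'|=O(\varepsilon^{1/2})$, and (9) applies at $u_i'$. By (6), (9) and the Hölder continuity of $D\psi$,
$$\sigma_i^{1/\nu}|u_i-u_j|=(\sigma_i')^{1/\nu}|u_i'-u_j'|+O\big(\eta\,\varepsilon^{1/2}+\varepsilon^{\min(\alpha,2)/2}\big).$$
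These errors sum to a quantity $\approx0$, because $\alpha>1$. By (6), the first and last chosen patients have unprimed positions within $O(\eta)$ of $u_1$ and $u_2$. Now (10) and the triangle inequality give $\mathcal L_{12}\le\mathcal L'_{12}+O(n^{-c})$. Exchanging the configurations proves (a).

**Step 4: The change is nearly Möbius.** Let $d\ge4$ and $U_j:=w'(Q_j)$. Exchanging the configurations in Step 1 gives a Lipschitz map $\tilde\psi$ with $\tilde\psi\circ\psi=\mathrm{id}+O(\varepsilon)$ on $\Omega'$. So two points of $U_1$ with the same image under $\psi$ are within $O(\varepsilon)$ of each other. They then coincide, by (9) and the Hölder continuity of $D\psi$. Thus $\psi$ is injective on $U_1$.

Reshetnyak's theorem gives a Möbius map $m$ with $m^{-1}\circ\psi=\mathrm{id}+O(\eta)$ on $U_1$. By Brouwer's fixed point theorem, the image of $U_1$ under $m^{-1}\circ\psi$ contains $U_2$. Hence $m(U_2)\subset B_0$.

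A Möbius map sending a ball into $B_0$ has derivatives on the concentric half-ball bounded in terms of the two radii. So $m$ has bounded derivatives near $U_3$, and $\psi=m+O(\eta)$ on $U_3$. Difference quotients with step $\eta^{1/2}$, together with the Hölder continuity of $D\psi$, give $D\psi\approx Dm$ on $U_4$. With (7) and (9), we obtain
$$\psi\approx m,\qquad\tau\approx\lambda_m^{-\nu},\qquad G'\approx m^*G\qquad\text{on }U_4.\tag{11}$$
In particular $\frac12L^{-2}\le\lambda_m\le2L^2$ on $U_4$. These bounds do not involve $p$.

**Step 5: The change is nearly an isometry.** Let $P:=1-1/\lambda_m$, a polynomial of degree at most two, and let $\|P\|:=\sup_{B_0}|P|$. Put
$$F:=\lambda_m^2-1=P\,\lambda_m(\lambda_m+1).$$
The set $U_4$ contains a ball of radius $1/(3L)$. By equivalence of norms on quadratic polynomials, $|DF|\le C\|P\|$ on this ball, and $|F(x)|\ge c\|P\|$ at some point $x$ of the concentric half-ball. So there is $r_1=r_1(d,L)>0$ such that, on $x+r_1B\subset U_4$, the function $F$ does not change sign and $|F|\ge c\|P\|$.

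Fix a small compact neighborhood $\mathcal V_0$ of the map $u\mapsto r_1u/4$, all of whose members send $3B$ into $r_1B$. Let $\mathcal V:=\{x+g:g\in\mathcal V_0\}$. For $C_0(d,L)$ large, both $\mathcal V$ and $m\circ\mathcal V$ lie in $\mathcal K$. Both are left translates of $\mathcal V_0$, so they have the same Haar measure as $\mathcal V_0$.

Apply (T3) to $G'$ on $\mathcal V$ and to $G$ on $m\circ\mathcal V$. By left invariance, some single $g\in\mathcal V$ satisfies
$$\Big|T(g^*G')-\int_B\lambda_g^2\Big|+\Big|T\big((m\circ g)^*G\big)-\int_B\lambda_{m\circ g}^2\Big|\le Cv_n.\tag{12}$$
This step is deterministic, so it is valid although $m$ depends on both fields.

By (11), $g^*G'\approx(m\circ g)^*G$ on $3B$, and both functions are $O(1)$. Their values of $T$ therefore differ by $O(2^{(4\nu+4)J}n^{-c})$, where $c=c(d,\nu)$ does not depend on $J$. Choose $c_2:=c/(4\nu+6)$. Then this difference is at most $2^{-J/2}\le v_n$ for large $n$.

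Since $\lambda_{m\circ g}^2-\lambda_g^2=(F\circ g)\,\lambda_g^2$, inequality (12) now yields
$$c\|P\|\le\Big|\int_B(F\circ g)\,\lambda_g^2\Big|\le Cv_n .$$
Hence $|\lambda_m-1|\le Cv_n$ on $U_4$, which contains $u_1'$ and $u_2'$. By (2), (6) and (11),
$$\big||u_1-u_2|-|u_1'-u_2'|\big|+\sum_{i=1}^2\Big|\log\frac{\sigma_i}{\sigma_i'}\Big|\le Cv_n+O(n^{-c}).$$
Both $\rho$ and $\exp(-|\cdot|)$ are Lipschitz, which proves (b). ∎

### D.3 From Surveys to Similarities

*Proof of Thms. 2 and 3.* Use $n$ patients and $n$ surveys from each.

**Part 1: Estimating the coefficients.** Let $\hat\beta_i$ be the slope of patient $i$'s logistic maximum likelihood estimate over $|b|\le L$, $|\beta|\le LM$. Under (T1) this set contains the truth.

Condition on $G$ and the codes. By Hoeffding's inequality, two facts hold outside an event of probability exponentially small in $n^{1/3}$. First, the empirical second-moment matrix of $(1,x)$ is bounded below, so the average loss is uniformly strongly convex on the constraint set. Second, its gradient at the truth is $O(n^{-1/3})$. A union bound gives $\max_{i\le n}|\hat\beta_i-\beta_i|\le\varepsilon$ with conditional probability $1-o(1)$, uniformly over $\Theta_L$ and fields satisfying (T1).

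**Part 2: Choosing a configuration.** Fix a countable list of admissible configurations whose vectors $(\beta_i')_{i\le n}$ are dense among those of all admissible configurations. Select the first with $\max_i|\beta_i'-\hat\beta_i|\le2\varepsilon$, and report its similarities. If there is none, report $1$. This rule is measurable and does not use $\theta$.

The true points form an $\varepsilon$-net with probability $1-o(1)$, since $n\varepsilon^d=n^{3/4}$. They satisfy $t_1,t_2\in Q_4$ with probability at least $0.98$. By Lemma 2, with probability above $0.9$ the true configuration is admissible and the bound in Part 1 holds. A configuration is then selected, and Thm. 4 applies to it and the truth.

Thm. 4(a) gives Thm. 3. For $d=4$ and large $n$ we have $v_n\le C(p\log n)^{-1/2}$, and for $d\ge5$ we have $v_n\approx0$. So Thm. 4(b) gives Thm. 2(b,c), after decreasing $c$ and increasing $n_0$.

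**Part 3: Two patients alone.** Given the codes, the $p$ coordinate pairs of $(\beta_1,\beta_2)$ are i.i.d. centered Gaussian, with standard deviations $\sigma_1,\sigma_2$ and correlation $A^{\rm trend}$. Apply Chebyshev's inequality to their three empirical second moments. With probability $0.99$, the quantities
$$\frac{\beta_1^\top\beta_2}{|\beta_1|\,|\beta_2|}\qquad\text{and}\qquad\frac{\min(|\beta_1|,|\beta_2|)}{\max(|\beta_1|,|\beta_2|)}$$
are within $Cp^{-1/2}$ of $A^{\rm trend}$ and $A^{\rm amp}$, respectively. With probability $0.99$ both norms also exceed a fixed positive constant. On these events and that of Part 1, replacing $\beta_i$ by $\hat\beta_i$ adds $O(\varepsilon)$. This proves Thm. 2(a). ∎
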